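# A Sharp Liouville Theorem for Generalized-Smooth Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized smoothness was introduced to cover objectives, such as polynomials and exponentials, whose gradients are not Lipschitz. It has recently been imposed, together with weak convexity, on the lower level of a bilevel problem. We ask which new lower-level problems this admits. Suppose that the lower objective $g(x,y)$ is polynomial in $y$, with arbitrary continuous dependence on $x$. We prove that the two assumptions force $g(x,y)=h(y-Ax)+\phi(x)$ for a matrix $A$. The upper variable therefore only translates one fixed landscape, and the same solution sets arise from an ordinary smooth lower level. The result has a sharp quantitative form. For every other such $g$, the constants needed on $\|x\|\le R$ grow at least like $R^{2/3}$, in every degree and dimension, and the exponent $2/3$ is attained. We extend the rigidity to superlinear exponential polynomials and to reweighted analytic losses with bounded solutions. Without weak convexity, we find three regimes, separated by the smoothness exponents $\rho=2/3$ and $\rho=1$.

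## 1. Introduction

This paper concerns the bilevel problem

$$\min_{x\in\mathbb R^d,\ y\in y^*(x)} f(x,y)\quad\text{(UL)},\qquad \text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^p}g(x,y)\quad\text{(LL)},\tag{1}$$

in which the lower-level (LL) objective $g$ may be nonconvex and may have unbounded curvature.

Most analyses of (1) take $\nabla g$ to be Lipschitz, which excludes every polynomial of degree above two. Zhang et al. (2025) replace this requirement by a generalized smoothness condition. For twice differentiable $g$, it reads

$$\|\nabla(\nabla_i g)\|\le L_0+L_1\|\nabla_i g\|^\rho,\qquad i=1,2,\quad \rho\in[0,1].\tag{2}$$

They also assume that $g$ is jointly weakly convex, and they study a normalized penalty method under these two conditions.

For a function of one variable, (2) is a large relaxation: with $\rho=1$ it holds for every polynomial and for the exponential. In (1), however, one pair of constants must serve the whole family $\{g(x,\cdot)\}_x$. This leads to our question.

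> *How can a generalized-smooth, weakly convex lower level depend on the upper variable?*

We answer it for the standard sources of generalized-smooth functions. Our structural hypotheses concern only the dependence on $y$, so $x$ may enter through sample weights, a neural network, or any other continuous map. Table 1 summarizes the answers.

*Table 1.* What the lower level can express. **GS** is generalized smoothness and **WC** is joint weak convexity.

| Form of $g(x,\cdot)$ | Conditions | Outcome | Reference |
|---|---|---|---|
| polynomial | none | every semialgebraic value function | Bolte et al. (2024) |
| polynomial | GS, $\rho=1$ | $y^*$ can be far from linear | Theorem 5.8 |
| polynomial | GS, $2/3\le\rho<1$ | $y^*$ is linear up to a bounded error | Theorem 5.8 |
| polynomial | GS, $\rho<2/3$ | $g=h(y-Ax)+\phi(x)$, $h$ quadratic | Theorem 5.8 |
| polynomial | GS and WC, constants $o(R^{2/3})$ | $g=h(y-Ax)+\phi(x)$ | Theorem 5.4 |
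| superlinear exponential polynomial | GS and WC | $g=h(y-Ax)+\phi(x)$ | Theorem 5.7 |

The paper makes three contributions.

(1) We characterize the weakly convex polynomial lower levels whose $y$-gradient satisfies (2). This follows from a Liouville theorem with the optimal growth threshold $R^{2/3}$.

(2) We prove rigidity for exponential and analytic models. As a consequence, ridge logistic regression satisfies both assumptions only if its sample weights and ridge weights do not depend on $x$.

(3) We determine how much rigidity (2) forces by itself, for every $\rho\in[0,1]$.

## 2. Related Work

We discuss the smoothness condition, structural results on lower levels, and the tools that we borrow.

### 2.1. Generalized smoothness condition

Zhang et al. (2020) introduced $(L_0,L_1)$-smoothness. Chen et al. (2023) added the exponent $\rho$, and Li et al. (2023) allowed more general functions of the gradient norm. Vankov et al. (2024) give examples and calculus rules. Alimisis et al. (2025) show that specific two-layer networks violate the condition. In bilevel optimization, Hao et al. (2024) used it at the upper level, and Zhang et al. (2025) at both levels. We know of no earlier description of the lower levels that satisfy it.

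### 2.2. Bilevel optimization with nonconvex lower level

Weak convexity enters through the Moreau envelope reformulation of Gao et al. (2023), which was developed further by Liu et al. (2024) and Alcantara et al. (2026).

Two structural results are closest to ours. Bolte et al. (2024, Theorem 2.12) show that every extended-real-valued semialgebraic function is the value function of a polynomial bilevel problem with an unconstrained lower level. Polynomial structure alone therefore imposes almost no restriction. Jiang et al. (2026) prove rigidity theorems for constrained lower levels when conditions such as strict complementarity and second-order sufficiency hold at every $x$. We assume no nondegeneracy, and we obtain a formula for the objective itself.

### 2.3. Tools

Lemma A.2 is a form at infinity of the inequality of Bochnak & Łojasiewicz (1971); see D'Acunto & Grandjean (2005) for such inequalities. Lemma A.3 adapts the classical fact that recession slopes of a convex function do not depend on the base point (Rockafellar, 1970, §8). Related properties of convex polynomials appear in Belousov & Klatte (2002). Bounded families of translates of a single polynomial were studied by Hörmander (1955), and that theory gives another route to the translation structure when $g$ is polynomial in both variables and (2) holds globally. It does not cover general dependence on $x$ or give the exponent $2/3$.

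## Notation

We write $u=(x,y)$, and $\nabla_1,\nabla_2$ for the partial gradients. A *stationary point at $x$* is a zero of $\nabla_2g(x,\cdot)$. Norms are Euclidean or spectral. For $v\in\mathbb R^p$, put $\hat v=(0,v)$. The second difference is $\Delta_w\psi(u)=\psi(u+w)+\psi(u-w)-2\psi(u)$. A constant $C$ may change from line to line and may depend on $g$ and on a fixed direction $v$, but never on $x$ or $R$.

## 3. Preliminaries

Throughout, $g$ is continuous and each $g(x,\cdot)$ is real-analytic. We call $g$ *polynomial in $y$* if

$$g(x,y)=\sum_{|\alpha|\le m}a_\alpha(x)\,y^\alpha$$

for some $m$ and continuous functions $a_\alpha$.

Two quantities measure the regularity of $g$ on the cylinder $D_R=\{(x,y):\|x\|\le R\}$:

$$L(R)=\sup_{\|x\|\le R}\ \ \inf_{s:\,\nabla_2g(x,s)=0}\ \ \max_{\|y-s\|\le1}\|\nabla^2_{22}g(x,y)\|,$$

$$\kappa(R)=\inf\Big\{\kappa\ge0:\ g+\tfrac\kappa2\|\cdot\|^2\text{ is convex on }D_R\Big\}.$$

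Both are nondecreasing and may equal $+\infty$. The quantity $L(R)$ only involves the curvature near one stationary point for each $x$.

The penalty methods cited above use the gap $g-v_\gamma$, where

$$v_\gamma(x,y)=\min_\theta\Big\{g(x,\theta)+\frac1{2\gamma}\|\theta-y\|^2\Big\}.$$

We write $h_\gamma$ for the same envelope of a function $h$ on $\mathbb R^p$.

## 4. Translation Families

We call $g$ a *translation family* if there are a matrix $A\in\mathbb R^{p\times d}$ and functions $h,\phi$ with

$$g(x,y)=h(y-Ax)+\phi(x).\tag{3}$$

For example, $(\|y-x\|^2-1)^2$ is nonconvex, is weakly convex, has unbounded Hessian, and satisfies (2) with $\rho=2/3$. For a translation family, the two levels of (1) decouple.

**Proposition 4.1.** *Suppose that (3) holds, that $h$ is $\kappa$-weakly convex, and that $Z=\arg\min h$ is nonempty. Let $\gamma>0$ satisfy $\gamma\kappa<1/2$.*

*(i) We have $y^*(x)=Ax+Z$, so (1) becomes $\min_{x\in\mathbb R^d,\,z\in Z}f(x,Ax+z)$. Stationary points and local minimizers are translated in the same way.*

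*(ii) In the coordinates $(x,z)=(x,y-Ax)$, the gap $g-v_\gamma=h(z)-h_\gamma(z)$ does not depend on $x$.*

*(iii) The function $\tilde g(x,y)=h_\gamma(y-Ax)$ has a Lipschitz gradient. At every $x$ it has the same stationary points and global minimizers as $g$.*

*Proof.* Substituting $z=y-Ax$ gives (i) and (ii). The envelope $h_\gamma$ has a Lipschitz gradient and the same stationary points as $h$ (Davis & Drusvyatskiy, 2019, Lemma 2.5). Moreover $\min h\le h_\gamma\le h$, and $h_\gamma(z)=\min h$ forces the proximal point of $z$ to equal $z$ and to lie in $Z$. This gives (iii). $\square$

In particular, no lower-level stationary point appears, disappears or changes type as $x$ moves. If $Z$ is a single point, then $d+1$ exact lower-level solves determine $y^*$ everywhere.

## 5. Rigidity Analysis

We now state the assumptions and the main theorems. Their proofs are in Appendix A.

**Assumption 5.1 (S).** The set $y^*(x)$ is nonempty for every $x$.

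**Assumption 5.2 (GS).** The function $g$ is $C^1$, and there are $L_0,L_1\ge0$ and $\rho\in[0,1]$ such that, for $i=1,2$ and all $u,u'$,

$$\|\nabla_ig(u)-\nabla_ig(u')\|\le\Big(L_0+L_1\max_{w\in[u,u']}\|\nabla_ig(w)\|^\rho\Big)\|u-u'\|.$$

We write (GS₂) for the inequality with $i=2$ alone.

**Assumption 5.3 (WC).** For some $\kappa\ge0$, the function $g+\frac\kappa2\|\cdot\|^2$ is convex on $\mathbb R^d\times\mathbb R^p$.

Conditions (GS) and (WC) are Assumptions 5.3 and 5.4 of Zhang et al. (2025), with the block constants replaced by their maxima. By Lemma A.1, if (GS₂) holds on $D_R$ and (S) holds, then

$$L(R)\le(L_0+L_1)e^{L_1}.\tag{4}$$

### 5.1. Polynomial Setting

**Theorem 5.4.** *Let $g$ be polynomial in $y$ and satisfy (S). If $g$ is not a translation family, then there is $c>0$ such that*

$$L(R)+\kappa(R)\ge c\,R^{2/3}\qquad\text{for all large }R.\tag{5}$$

*The exponent is optimal: $g(x,y)=y^4/4-xy$ is not a translation family, and it has $L(R)+\kappa(R)=O(R^{2/3})$.*

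**Corollary 5.5.** *Let $g$ be polynomial in $y$ and satisfy (S). Then (GS₂) and (WC) hold if and only if $g$ has the form (3), where $h$ and $\phi$ are weakly convex and $h$ is a polynomial with $\|\nabla^2h\|\le C(1+\|\nabla h\|^\rho)$.*

*Remark* 5.6. One might try to avoid the rigidity by imposing the assumptions only on $D_R$. By (4) and (5), with $L_1$ fixed, this requires $L_0+\kappa=\Omega(R^{2/3})$. The constant depends on $g$, but the exponent does not depend on $d$, $p$ or the degree.

### 5.2. Exponential and Analytic Settings

**Theorem 5.7.** *Suppose that (S), (GS₂) and (WC) hold.*

*(i) Let $\Lambda\subset\mathbb R^p$ be finite, and let*

$$g(x,y)=\sum_{\lambda\in\Lambda}\sum_{|\alpha|\le m}a_{\lambda,\alpha}(x)\,y^\alpha e^{\langle\lambda,y\rangle}.$$

*If $g(0,tv)/t\to+\infty$ as $t\to+\infty$ for every $v\ne0$, then $g$ is a translation family.*

*(ii) Let $g(x,y)=\sum_{i=1}^k a_i(x)\ell_i(y)$, where the $\ell_i$ are real-analytic and no nontrivial linear combination of them is bounded. If one bounded set contains a stationary point at every $x$, then every $a_i$ is constant.*

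### 5.3. Setting without Weak Convexity

Let

$$N=\{v\in\mathbb R^p:\ g(u+t\hat v)=g(u)\text{ for all }u\text{ and }t\}$$

be the subspace of lower-level directions that $g$ ignores.

**Theorem 5.8.** *Consider functions $g$ that are polynomial in $y$ and satisfy (S) and (GS) with exponent $\rho$.*

*(i) If $\rho<2/3$, then $g$ is a translation family with $\deg h\le2$.*

*(ii) If $\rho<1$, then there are $A$ and $C$ such that every stationary point $s$ at every $x$ satisfies $\operatorname{dist}(s-Ax,N)\le C$. For $\rho\ge2/3$ and $p=d$, every map $x+F(x)$, with $F\in C^2$ and $F,DF,D^2F$ bounded, occurs as $y^*$.*

*(iii) For $\rho=1$ and $p=d$, every $C^2$ map $\sigma$ with $D\sigma$, $(D\sigma)^{-1}$ and $D^2\sigma$ bounded occurs as $y^*$.*

*Remark* 5.9. The maps $x+\sin x$ and $2x+\sqrt{1+x^2}$ show that both thresholds are exact. The examples in (ii) and (iii) are strongly convex in $y$. Hence the joint weak convexity in Corollary 5.5 cannot be replaced by convexity in $y$ alone.

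## 6. Examples

We apply the theorems to regularized versions of three standard tasks, and then show that the structural hypotheses are needed.

### 6.1. Data Hyper-Cleaning and Hyper-Parameter Learning

Let $\ell(t)=\log(1+e^{-t})$, and let $z_1,\dots,z_k$ be nonzero, pairwise nonparallel data vectors. Consider

$$g(x,y)=\sum_{i=1}^k a_i(x)\,\ell(\langle z_i,y\rangle)+\frac12\sum_{j=1}^p b_j(x)\,y_j^2,\tag{6}$$

with continuous sample weights $a_i\ge0$ and ridge weights $b_j>0$.

**Proposition 6.1.** *If (6) satisfies (GS₂) and (WC), then all $a_i$ and $b_j$ are constant.*

Thus no reparametrization of learnable weights meets both assumptions. Each assumption can be met separately when the $b_j$ are constant. Sigmoid weights $a_i=a(x_i)$ satisfy (GS) with $\rho=1$, because $|a''|\le a'$ and the mixed and $yy$ Hessian blocks are bounded. Softplus weights satisfy (WC), because the diagonal Hessian blocks are positive semidefinite and the mixed block is bounded.

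### 6.2. Meta Learning

Let $g(x,y)=\mathcal L(x,y)+\frac\mu2\|y\|^2$ with $\mu>0$, where $\mathcal L\ge0$ is polynomial in $y$ and $\sup_x\mathcal L(x,0)<\infty$. This covers the squared loss of a linear or deep linear head $y$ on top of any continuous feature network $x$.

The minimizers are bounded uniformly in $x$, so (3) would force $A=0$. By Theorem 5.4, either $g=h(y)+\phi(x)$, in which case the optimal heads do not depend on the features, or (5) holds.

### 6.3. Necessity of the Hypotheses

*Some structure in $y$ is needed.* If $\sigma$ has bounded first and second derivatives, then $\sqrt{1+\|y-\sigma(x)\|^2}$ has a bounded Hessian and solution map $\sigma$.

*Superlinear growth is needed in Theorem 5.7(i).* The function $g=(1+e^x)e^{-y}+y$ is convex and satisfies $\|\nabla(\nabla_ig)\|\le\sqrt2\,(1+|\nabla_ig|)$. Its solution map is $\log(1+e^x)$.

*The exponents must be real, and bounded combinations must be excluded.* The function $\frac12y^2+\frac12\sin x\sin y$ has a bounded Hessian and a bounded, nonconstant solution map.

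## 7. Conclusion

For lower levels that are polynomial or superlinear exponential-polynomial in $y$, generalized smoothness and weak convexity leave only translation families. Their solution sets already arise from smooth problems. In the polynomial case, the conclusion persists until the constants grow like $R^{2/3}$, and it fails at exactly that rate.

These results concern global assumptions and do not bear on the empirical performance of any algorithm. They indicate that a convergence theory for such models should drop joint weak convexity or work on a bounded region.

## A. Appendix

We use three elementary facts.

**(F1)** A continuous function with nonnegative second differences is convex. If its second differences vanish, it is affine.

**(F2)** A convex $\psi:\mathbb R^d\to\mathbb R$ with $\liminf_{R\to\infty}R^{-1}\max_{\|x\|\le R}\psi(x)\le0$ is constant, since all its subgradients must vanish.

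**(F3)** If $w=(w_1,w_2)$ and $\|x\|+\|w_1\|\le R$, then $\Delta_wg(x,y)\ge-\kappa(R)\|w\|^2$. This lower bound does not depend on $y$.

**Lemma A.1.** *Under (GS₂), if $\nabla_2g(x,s)=0$ and $\|y-s\|\le1$, then $\|\nabla^2_{22}g(x,y)\|\le(L_0+L_1)e^{L_1}$.*

*Proof.* Letting $u'\to u$ with $x$ fixed gives

$$\|\nabla^2_{22}g\|\le L_0+L_1\|\nabla_2g\|^\rho\le L_0+L_1+L_1\|\nabla_2g\|.$$

Let $q(t)$ be the last expression at $(x,s+te)$, where $e$ is a unit vector. Then $q(t)\le L_0+L_1+L_1\int_0^tq$, and Grönwall's inequality applies. $\square$

**Lemma A.2.** *For each real polynomial $P$ on $\mathbb R^p$, there is $C$ such that $|P(z)|\le C(1+\|z\|\,\|\nabla P(z)\|)$ for all $z$.*

*Proof.* We use two standard results (Bochnak et al., 1998). A semialgebraic family of nonempty sets has a semialgebraic selection. Also, by its Puiseux expansion, a semialgebraic function $\varphi(t)$ that is not eventually zero satisfies $\varphi(t)\sim at^b$ and $t\varphi'(t)/\varphi(t)\to b$ as $t\to\infty$, for some $a\neq0$ and $b\in\mathbb Q$.

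If the lemma fails, there is a semialgebraic curve $z(t)$, $t\ge1$, with

$$|P(z(t))|>t\,\big(1+\|z(t)\|\,\|\nabla P(z(t))\|\big).$$

The exponent of $\varphi=P\circ z$ is at least $1$. Applying the expansion to each coordinate gives $t\|z'(t)\|\le C\|z(t)\|$ for large $t$. Hence

$$|\varphi(t)|\le2t|\varphi'(t)|\le 2C\|z(t)\|\,\|\nabla P(z(t))\|$$

for large $t$, which is a contradiction. $\square$

**Lemma A.3.** *Suppose that $\liminf_{R\to\infty}\kappa(R)/R=0$. Fix $v$ and an integer $n\ge2$. If $c(u)=\lim_{t\to+\infty}t^{-n}g(u+t\hat v)$ exists and is finite for all $u$, then $c$ is constant.*

*Proof.* Fix $u,u'$ and put $M=1+\|u\|+\|u'\|$. For $R>M$, set $\theta=1-M/R$ and $w=(u'-\theta u)/(1-\theta)$. Then $\|w\|\le R$. Convexity of $G=g+\frac{\kappa(R)}2\|\cdot\|^2$ on $D_R$ gives

$$G(u'+\theta t\hat v)\le\theta\,G(u+t\hat v)+(1-\theta)G(w).$$

Divide by $\theta t^n$ and let $t\to\infty$. The added quadratic contributes only when $n=2$, and in every case

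$$\theta^{n-1}c(u')\le c(u)+\frac{M\kappa(R)}{2R}\|v\|^2.$$

Letting $R\to\infty$ along a sequence with $\kappa(R)/R\to0$ gives $c(u')\le c(u)$. Now exchange $u$ and $u'$. $\square$

### A.1. Polynomial Setting

Here $g$ is polynomial in $y$ and satisfies (S). For $v\notin N$, write

$$g(u+t\hat v)=\sum_{j=0}^nc_j(u)\,t^j,\qquad c_n\not\equiv0,\quad n=n(v)\ge1,$$

and put $b_v=c_{n-1}$. Each $c_j$ is a fixed linear combination of $g(u),g(u+\hat v),\dots,g(u+n\hat v)$, so it is as regular as $g$.

**Lemma A.4.** *Suppose that either (a) $\liminf_{R\to\infty}\kappa(R)/R=0$, or (b) (GS) holds with $\rho<1$. Then for each $v\notin N$, the degree $n$ is even, $c_n$ is a positive constant, and $b_v$ is an affine function of $(x,y)$ with*

$$b_v(u+t\hat v)=b_v(u)+nc_nt.\tag{7}$$

*Proof.* By (S), the polynomial $t\mapsto g(u+t\hat v)$ is bounded below. Hence $n$ is even and $c_n\ge0$.

In case (a), Lemma A.3 shows that $c_n$ is constant. Thus $t\mapsto\Delta_wg(u+t\hat v)$ has degree at most $n-1$, and it is bounded below by (F3). Since $n-1$ is odd, the coefficient $\Delta_wb_v(u)$ of $t^{n-1}$ vanishes. So $b_v$ is affine by (F1).

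In case (b), we have $\nabla g(u+t\hat v)=\sum_j\nabla c_j(u)t^j$. Suppose that this has degree at most $k$ for all $u$, where $k\ge1$. For fixed $u,u'$, condition (GS) gives

$$\|\nabla g(u+t\hat v)-\nabla g(u'+t\hat v)\|=O(t^{k\rho})=o(t^k).$$

Hence $\nabla c_k$ is constant. Taking $k=n$ shows that $c_n$ is affine, and so it is constant because it is nonnegative. We may then take $k=n-1$, which shows that $b_v$ is affine.

In both cases, (7) follows by comparing coefficients. $\square$

**Lemma A.5.** *Assume the conclusions of Lemma A.4. Let $s:\mathbb R^d\to\mathbb R^p$, and let $\tau(R)\ge1$ satisfy $\liminf_{R\to\infty}\tau(R)/R=0$. Suppose that $|b_v(x,s(x))|\le C_v\tau(R)$ whenever $v\notin N$ and $\|x\|\le R$. Then there are a matrix $A$ and finitely many $v_i\notin N$ such that*

$$\operatorname{dist}(y-Ax,N)\le C\Big(1+\sum_i|b_{v_i}(x,y)|\Big)\qquad\text{for all }(x,y).\tag{8}$$

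*Proof.* Let $\beta_v$ be the linear part of $b_v$, and let $K=\bigcap_{v\notin N}\ker\beta_v$. Finitely many $v_i$ give the same intersection. The seminorm $\sum_i|\beta_{v_i}|$ has kernel $K$, so it dominates, up to a constant, every seminorm that vanishes on $K$.

Let $K_1$ be the projection of $K$ to $\mathbb R^d$. The seminorm $(x,y)\mapsto\operatorname{dist}(x,K_1)$ vanishes on $K$. Evaluating at $(x,s(x))$ gives $\operatorname{dist}(x,K_1)\le C\tau(R)$ for $\|x\|\le R$. Therefore $K_1=\mathbb R^d$, and there is a linear map $A$ whose graph lies in $K$.

If $(x,y)\in K$, then $(0,y-Ax)\in K$. By (7), $\beta_v(\hat v)>0$ for $v\notin N$, so $y-Ax\in N$. Thus the seminorm $\operatorname{dist}(y-Ax,N)$ also vanishes on $K$, and (8) follows. $\square$

**Proof of Theorem 5.4.** Put $\omega(R)=1+L(R)+\kappa(R)$, and suppose that (5) fails for every $c>0$. Then

$$\liminf_{R\to\infty}\ \omega(R)^{3/2}/R=0.\tag{9}$$

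Since $\omega$ is nondecreasing, it is finite everywhere, and Lemma A.4(a) applies. We show that $g$ is a translation family. Below, $\|x\|\le R$ and $\omega=\omega(R)$.

*Step 1: derivatives at a stationary point.* For each $x$, choose a stationary point $s(x)$ that comes within $1$ of the infimum in the definition of $L$. Then $|g(x,s(x)+z)-g(x,s(x))|\le\omega$ for $\|z\|\le1$. All norms on the polynomials of degree at most $m$ are equivalent, so

$$|\partial_y^\alpha g(x,s(x))|\le C\omega\qquad\text{for }|\alpha|\ge1.\tag{10}$$

*Step 2: the stationary point lies within $C\sqrt\omega$ of a linear map.* Fix $v\notin N$ and let $u=(x,s(x))$. We claim that

$$|b_v(u)|\le C\sqrt\omega.\tag{11}$$

If $n(v)=2$, then $b_v(u)=\langle\nabla_2g(u),v\rangle=0$. If $n=n(v)\ge4$, weak convexity along the line $u+t\hat v$ gives

$$0\le\kappa(R)\|v\|^2+\sum_{j=2}^nj(j-1)c_j(u)\,t^{j-2}\qquad\text{for all }t.$$

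By (10), $|c_j(u)|\le C\omega$ for $2\le j\le n-2$. Since $n-3$ is odd, we may choose $t=\pm\sqrt\omega$ with $b_v(u)t^{n-3}\le0$. Using $\omega\ge1$ and $\kappa(R)\le\omega$, we obtain

$$(n-1)(n-2)\,|b_v(u)|\,\omega^{(n-3)/2}\le n(n-1)c_n\,\omega^{(n-2)/2}+C\omega\cdot\omega^{(n-4)/2}.$$

As $c_n$ is constant, this proves (11).

Lemma A.5 with $\tau=\sqrt\omega$ now gives a matrix $A$ and vectors $r(x)$ such that

$$s(x)-Ax-r(x)\in N,\qquad\|r(x)\|\le C\sqrt\omega.\tag{12}$$

Define $\bar g(x,z)=g(x,Ax+z)=\sum_\alpha\bar a_\alpha(x)z^\alpha$. Since $g$ is invariant along $N$, (10) becomes

$$|\partial_z^\alpha\bar g(x,r(x))|\le C\omega\qquad\text{for }|\alpha|\ge1.\tag{13}$$

*Step 3: the coefficients of $\bar g$ are constant.* We use downward induction on $k=m,\dots,1$. Suppose that $\bar a_\alpha$ is constant for all $|\alpha|>k$, which is vacuous for $k=m$. Then $Q(z)=\sum_{|\alpha|>k}\bar a_\alpha z^\alpha$ is a fixed polynomial.

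Let $|\alpha|=k$ and $P=\partial^\alpha Q$. Then

$$\partial_z^\alpha\bar g(x,z)=P(z)+\alpha!\,\bar a_\alpha(x).\tag{14}$$

Differentiating in $z$ and using (13) gives $\|\nabla P(r(x))\|\le C\omega$. Lemma A.2 and (12) then give $|P(r(x))|\le C\omega^{3/2}$. By (13) and (14),

$$|\bar a_\alpha(x)|\le C\,\omega(R)^{3/2}\qquad\text{for }\|x\|\le R.\tag{15}$$

Fix $z$ and put $\psi(x)=\sum_{|\alpha|=k}\bar a_\alpha(x)z^\alpha$. For fixed $x,e\in\mathbb R^d$, consider

$$t\mapsto\bar g(x+e,tz)+\bar g(x-e,tz)-2\bar g(x,tz).$$

This is bounded below by (F3), applied with $w=(e,Ae)$. By the induction hypothesis it is a polynomial of degree at most $k$, and its coefficient of $t^k$ is $\Delta_e\psi(x)$. Letting $t\to+\infty$ shows that $\Delta_e\psi(x)\ge0$. Hence $\psi$ is convex, and it is constant by (9), (15) and (F2). Since $z$ was arbitrary, each $\bar a_\alpha$ with $|\alpha|=k$ is constant.

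At the end of the induction, $\bar g(x,z)=h(z)+\bar a_0(x)$. This is (3).

*Step 4: sharpness.* For $g=y^4/4-xy$, the only stationary point is $x^{1/3}$. This map is not affine, so $g$ is not a translation family. We have $\kappa(R)\le1$ and $L(R)=3(R^{1/3}+1)^2$.

The bound in Remark 5.6 is also attained. On $D_R$ we have $3y^2\le3R^{2/3}+3|\nabla_2g|^{2/3}$, so (GS) holds there with $\rho=2/3$, $L_1=3$ and $L_0=1+3R^{2/3}$. $\square$

**Proof of Corollary 5.5.** Under (GS₂) and (WC), both $L(R)$ and $\kappa(R)$ are bounded. Theorem 5.4 gives (3). The properties of $h$ and $\phi$ follow from $h=g(0,\cdot)-\phi(0)$ and $\phi(x)=g(x,Ax)-h(0)$.

Conversely, sums and linear substitutions preserve weak convexity, which gives (WC). The map $\nabla_2g=\nabla h(y-Ax)$ has derivative of norm at most $C(1+\|\nabla_2g\|^\rho)$. Integrating along segments gives (GS₂). $\square$

### A.2. Exponential and Analytic Settings

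If $W$ is a finite-dimensional space of functions, finitely many point evaluations serve as coordinates on $W$. Hence $x\mapsto g(x,\cdot)$ is continuous whenever it takes values in $W$.

**Lemma A.6.** *Let $W$ be a finite-dimensional space of real-analytic functions on $\mathbb R^p$. Suppose that $g(x,\cdot)\in W$ for all $x$ and that (WC) holds. Suppose also that there is a bounded selection $s(x)$ of stationary points with $\|\nabla^2_{22}g(x,y)\|\le C$ for $\|y-s(x)\|\le1$. Then $g(x,\cdot)-g(0,\cdot)$ is a bounded function for each $x$.*

*Proof.* We may assume that $W$ contains the constants. By analyticity, $\max_{\|z\|\le1}|\varphi(s+z)-\varphi(s)|$ defines a norm on $W/\mathbb R$ for each $s$. It is jointly continuous in $(s,\varphi)$, so these norms are uniformly equivalent when $s$ ranges over a bounded set. Hence the classes of $g(x,\cdot)$ are bounded in $W/\mathbb R$.

Let $B\subset W$ be the subspace of bounded functions, and let $a(x)$ be the class of $g(x,\cdot)$ in $W/B$. The map $a$ is continuous and bounded. The functions that are bounded below project to a convex cone $\mathcal P\subset W/B$ with $\mathcal P\cap(-\mathcal P)=\{0\}$. By (F3), all second differences $\Delta_ea(x)$ lie in $\mathcal P$. Let $E$ be their linear span.

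Suppose that $E\ne\{0\}$. The convex cone $\mathcal P\cap E$ is a proper subset of $E$, so it lies in a closed half-space of $E$. Thus some linear functional $\xi$ on $W/B$ is nonzero on $E$ and nonnegative on $\mathcal P\cap E$. The function $\xi\circ a$ is convex and bounded, hence constant. Then $\xi$ vanishes on every $\Delta_ea(x)$, and so on $E$. This is a contradiction.

Therefore $E=\{0\}$. The map $a$ is affine and bounded, so it is constant. $\square$

**Proof of Theorem 5.7.** Part (ii) follows from Lemmas A.1 and A.6. We prove (i).

Add $0$ to $\Lambda$, and let $W$ be the span of the functions $y^\alpha e^{\langle\lambda,y\rangle}$ with $|\alpha|\le m$ and $\lambda\in\Lambda$. This space is invariant under translations. Choose $s(x)\in y^*(x)$, and let $\Gamma$ be the graph of $s$. By Lemma A.1, the functions $g(x,s(x)+\cdot)-g(x,s(x))$ form a bounded subset of $W$.

*Step 1: a convex function for each direction.* Fix $v\ne0$ and expand

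$$g(u+t\hat v)=\sum_{\mu,j}c_{\mu,j}(u)\,t^je^{\mu t}.$$

Each $c_{\mu,j}(u)$ is a linear functional of $g(x,y+\cdot)\in W$, so it is continuous in $u$. For $(\mu,j)\ne(0,0)$ this functional vanishes on constants, so $c_{\mu,j}$ is bounded on $\Gamma$.

Let $(\mu,n)$ be the lexicographically largest pair with $c_{\mu,n}\not\equiv0$. By (S), $c_{\mu,n}\ge0$. The growth hypothesis leaves two cases.

- If $\mu>0$, put $\psi=c_{\mu,n}$. Dividing (F3) at $u+t\hat v$ by $t^ne^{\mu t}$ and letting $t\to\infty$ shows that $\psi$ is convex. Also $\psi(u+t\hat v)=e^{\mu t}\psi(u)$.
- If $\mu=0$ and $n\ge2$, then $c_{0,n}$ is a positive constant by Lemma A.3. Put $\psi=c_{0,n-1}$. Dividing (F3) by $t^{n-1}$ shows that $\psi$ is convex. Also $\psi(u+t\hat v)=\psi(u)+nc_{0,n}t$.

In both cases $\psi$ is convex and bounded on $\Gamma$, and $\psi(u_0+\hat v)>\psi(u_0)$ for some $u_0$. A subgradient at $u_0+\hat v$ gives an affine minorant of $\psi$ with positive slope along $\hat v$. This minorant is bounded above on $\Gamma$, and hence on its closed convex hull $\mathcal C$. So the recession cone $K$ of $\mathcal C$ contains no $\hat v$ with $v\ne0$.

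*Step 2: the solution map is linear up to a bounded error.* For a nonempty closed convex set, limits of normalized sequences of its points tending to infinity are recession directions. Such a set is bounded if it has no nonzero recession direction (Rockafellar, 1970, Theorems 8.2–8.4).

Let $e\in\mathbb R^d\setminus\{0\}$. A limit point of $(ke,s(ke))/\|(ke,s(ke))\|$ as $k\to\infty$ is a unit vector $(\theta e,w)\in K$ with $\theta\ge0$. Step 1 gives $\theta>0$. So $K$ projects onto $\mathbb R^d$.

If $(e,w)$ and $(-e,w')$ lie in $K$, so does $(0,w+w')$, and hence $w'=-w$. It follows that $K$ is the graph of an odd map $A$. This map is linear because $K$ is a convex cone.

Adding the recession direction $(-x,-Ax)$ to $(x,s(x))$ shows that $(0,s(x)-Ax)\in\mathcal C$. The set $\mathcal C\cap\{x=0\}$ has no nonzero recession direction, so $s(x)-Ax$ is bounded.

*Step 3: conclusion.* The function $\bar g(x,z)=g(x,Ax+z)$ satisfies the hypotheses of Lemma A.6. Hence $\bar g(x,\cdot)-\bar g(0,\cdot)$ is a bounded element of $W$. A bounded sum $\sum c_{\mu,j}t^je^{\mu t}$ with real $\mu$ is constant, as its dominant terms at $\pm\infty$ show. Restricting to lines, every bounded element of $W$ is therefore constant. This gives (3). $\square$

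**Proof of Proposition 6.1.** The function $g(x,\cdot)$ is strongly convex, so it has a minimizer $s=s(x)$. Lemma A.3, with $n=2$ and $v$ a coordinate vector, shows that each $b_j$ is constant.

Put $t_i=\langle z_i,s\rangle$. The Hessian is a sum of positive semidefinite terms, so Lemma A.1 gives $a_i(x)\ell''(t_i)\le C$. We have $\ell'<0$ everywhere and $-\ell'(t)\le2\ell''(t)$ for $t\ge0$. Stationarity therefore yields

$$\sum_jb_js_j^2=-\sum_ia_i(x)\ell'(t_i)\,t_i\le2\sum_{i:\,t_i>0}a_i(x)\ell''(t_i)\,t_i\le C\|s\|.$$

Thus $s(x)$ is bounded.

Suppose that a linear combination of the functions $y_j^2$ and $\ell(\langle z_i,y\rangle)$ is bounded, with coefficients $c_i$ on the latter. Its quadratic part must vanish. Replacing $y$ by $ty$, dividing by $t$ and letting $t\to\infty$ gives

$$\sum_ic_i\max\{0,-\langle z_i,y\rangle\}\equiv0.$$

The hyperplanes $z_i^\perp$ are distinct, so differentiability across each of them forces $c_i=0$. Theorem 5.7(ii) now applies. $\square$

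### A.3. Setting without Weak Convexity

**Proof of Theorem 5.8.** For $\rho<1$, Lemma A.4(b) applies.

(i) Let $v\notin N$ and $n=n(v)$. Since $c_n$ is constant, $\|\nabla_2g(t\hat v)\|=O(t^{n-1})$. On the other hand,

$$v^\top\nabla^2_{22}g(t\hat v)\,v\sim n(n-1)c_nt^{n-2}.$$

Hence (GS) requires $n-2\le\rho(n-1)$. For $\rho<2/3$, this forces $n=2$.

So $\langle\nabla_2g,v\rangle$ is affine for every $v$: it equals $b_v$ for $v\notin N$ and vanishes for $v\in N$. Write $\nabla_2g=Hy+Bx+b$, with $H$ symmetric. By (S), $Bx+b$ lies in the range of $H$ for all $x$, so $B=-HA$ for some $A$. Then (3) holds with $h(z)=\frac12z^\top Hz+b^\top z$.

(ii) By Lemma A.1 and equivalence of norms, all $y$-derivatives of positive order are uniformly bounded at stationary points. So each $b_v$ is bounded on the set of pairs $(x,s)$ with $s$ stationary at $x$. Apply Lemma A.5 with $\tau=1$ and any selection of minimizers. Then (8) gives $\operatorname{dist}(s-Ax,N)\le C$ at every such pair.

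For the second claim, put $z=y-x$ and $q(x)=(1+\|F(x)\|^2)F(x)$, and define

$$g(x,y)=\tfrac14\|z\|^4+\tfrac12\|z\|^2-\langle q(x),z\rangle.$$

This function is strongly convex in $y$, and its minimizer is $x+F(x)$. Its partial gradients are

$$\nabla_2g=(1+\|z\|^2)z-q(x),\qquad\nabla_1g=-\nabla_2g-Dq(x)^\top z.$$

Both have norm at least $\|z\|^3-C(1+\|z\|)$, while $\|\nabla^2g\|\le C(1+\|z\|^2)$. Hence (GS) holds for every $\rho\ge2/3$.

(iii) Take $g(x,y)=\frac12\|y-\sigma(x)\|^2$, whose minimizer is $\sigma(x)$. Both partial gradients have norm at least $c\|y-\sigma(x)\|$ for some $c>0$, and $\|\nabla^2g\|\le C(1+\|y-\sigma(x)\|)$. Hence (GS) holds with $\rho=1$. $\square$
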